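\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\x}{\bm{x}}
\newcommand{\la}{\bm{\lambda}}
\newcommand{\sg}{\bm{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of a Common Price in Asynchronous and Inexact Dual Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dual decomposition, a coordinator broadcasts one price vector to all agents. We ask what this common price costs when the agents receive it with delays of at most $\tau$ rounds and solve their subproblems to a total accuracy $\varepsilon$. The worst-case error of the running average then has the floor $\varepsilon$. With delays alone or errors alone, the excess over the floor after $K$ rounds is $\mathcal{O}(1/K)$. We prove that with both, the smallest excess attainable by any broadcasting coordinator is $\Theta((\tau/K)^{2/3})$. The lower bound needs only two agents and one constraint, and it holds even if the coordinator knows the problem and observes every delay. The gradient update attains this order. For one constraint and an explicit range of solver tolerances, we find the exact minimax constant, which is reached by prices that are cubic in the accumulated violation. Finally, if each agent's price is corrected for that agent's past staleness, the excess returns to $\mathcal{O}(\tau/K)$, and this order is optimal.
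\end{abstract}

\begin{IEEEkeywords}
Dual decomposition, asynchronous algorithm, inexact algorithm, minimax lower bound, multi-agent system
\end{IEEEkeywords}

\section{Introduction}

\subsection{Background}
Dual decomposition allocates shared resources through prices. A coordinator announces a multiplier, each agent answers with a decision that is optimal at this price, and the coordinator revises the price. For convex problems, duality shows that one common price supports the optimal allocation, so there appears to be no reason to charge agents differently.

Su, Wang, Cao, Jia, and Liu \cite{Su} analyzed the running average of the answers when the prices are stale and the answers are inexact. They obtained $\mathcal{O}(1/\sqrt{K})$ bounds and attributed the loss from $\mathcal{O}(1/K)$ to an interaction of the two imperfections. An upper bound for one algorithm cannot show that such an interaction exists, or where it comes from. This paper asks whether \emph{any} way of choosing the common price avoids it. We show that none does, and that agent-specific prices do.

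\subsection{Related Works}

\subsubsection{Asynchrony in communication}
Convergence of dual methods under bounded delays was established in \cite{Low}, and in a distributed setting in \cite{Bianchi}. With exact gradients, the proximal incremental aggregated gradient method has the rate $\mathcal{O}((\tau+1)/K)$ on convex problems \cite{FJ}. With zero-mean gradient noise, the delay does not affect the leading noise term \cite{ASS,SK}. Solver errors, however, can be biased and correlated with the delays.

\subsubsection{Inexactness in solving subproblems}
Rates for primal recovery by averaging are given in \cite{NO}, and inexact oracles are studied in \cite{DGN}. For the synchronous dual gradient method, \cite{NN} bounds the objective error by a multiple of $\varepsilon$ plus $\mathcal{O}(1/K)$. Its feasibility bound already contains a term of order $\sqrt{\varepsilon/K}$. The closest work is \cite{Su}, which adds delays and reaches a neighborhood of size $2\varepsilon$ plus a delay-dependent term. We know of no earlier lower bound that separates the combined setting from the two individual ones.

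\subsubsection{Sources of the techniques}
We show that stale prices make the coordinator pay for moving the price. Bounding memory effects by movement costs is standard in online learning \cite{AHM}. Potentials for movement costs are derived from a differential equation in \cite{ZCP}, where it is the backward heat equation. Our potential is obtained by integrating twice the Barenblatt solution of the porous medium equation \cite{Vazquez}. Our price correction adapts error feedback \cite{Seide,SK} to the prices that the agents have used.

\subsection{Contributions}
We measure the running average by its objective gap plus a multiple of its constraint violation. The \emph{excess} is the amount by which this error exceeds $\varepsilon$.
\begin{enumerate}
\item \textbf{A barrier for every common price.} The minimax excess over all broadcast rules is $\Theta((\tau/K)^{2/3})$ (Theorem \ref{thm:main}). It is $\mathcal{O}(1/K)$ when either imperfection is absent.

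\item \textbf{The exact constant.} For a single constraint and tolerances satisfying \eqref{regime}, we determine the leading constant and give a rule that approaches it.

\item \textbf{Removal of the barrier.} Agent-specific prices with a constant step size have excess $\mathcal{O}((\tau+1)/K)$ for any number of agents and constraints (Theorem \ref{thm:ind}). Neither the floor nor this order can be improved.
\end{enumerate}

\subsection{Organization}
Section II states the problem. Section III defines the delays, errors, and pricing rules. Section IV proves the results. Section V works out a periodic example, and Section VI concludes.

\textit{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, $[\cdot]^+$ is the entrywise positive part, and $col\{\bm z_i\}$ stacks one vector per agent. Sums over $k$ run from $0$ to $K-1$. Every sequence is extended to negative indices by its initial value.

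\section{Dual Decomposition in Multi-Agent Systems}

\subsection{Primal Problem}
Finitely many agents jointly solve
\begin{align}\label{primal}
\min_{\x}~F(\x)=\sum_i f_i(\x_i)\quad\text{s.t.}\quad \x_i\in\mathcal X_i~~\forall i,\qquad A\x=\sum_iA_i\x_i\le\bm b,
\end{align}
where $\bm b\in\mathbb R^m$. We keep the hypotheses of \cite{Su}.

\textit{Assumption A1:} Each $\mathcal X_i$ is compact and convex, each $f_i$ is twice differentiable and $c_i$-strongly convex, and some interior point of $\prod_i\mathcal X_i$ satisfies $A\x<\bm b$.

Let $\x^*$ be the solution, $F^*$ its value, and $\la^*$ an optimal multiplier. For a price $\bm\pi\in\mathbb R^m$, put $\mathcal L_i(\x_i;\bm\pi)=f_i(\x_i)+\ip{\bm\pi}{A_i\x_i}$. Its minimizer and minimum over $\mathcal X_i$ are $\x_i(\bm\pi)$ and $D_i(\bm\pi)$.

\subsection{Basic Properties}
Fix $L>0$ with
\begin{align}\label{Ldef}
\Big\|\sum_iA_iA_i^\top/c_i\Big\|\le L .
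\end{align}
The constant $L_D=\|A\|_F^2/\min_ic_i$ of \cite{Su} is one valid choice. For a decision $\x$ and a stack of prices $\bm z=col\{\bm z_i\}$, define
\[
\|\x\|_c^2=\sum_ic_i\|\x_i\|^2,\qquad |\bm z|_A^2=\sum_i\|A_i^\top\bm z_i\|^2/c_i .
\]
The Cauchy--Schwarz inequality and \eqref{Ldef} give
\begin{align}\label{CS}
\sum_i\ip{\bm z_i}{A_i\x_i}\le|\bm z|_A\|\x\|_c,\qquad
|col\{\la\}|_A^2\le L\|\la\|^2,\qquad
\|A\x\|^2\le L\|\x\|_c^2 .
\end{align}

\section{Asynchronous and Inexact Price Coordination}
In round $k=0,\dots,K-1$, the coordinator sends a price $\bm\pi_i^k\in\mathbb R^m$ to agent $i$. The agent uses a possibly older price $\widehat{\bm\pi}_i^k$ and answers with $\x_i^k\in\mathcal X_i$. The coordinator then observes $\x_i^k$ and $\widehat{\bm\pi}_i^k$. We write $\bm\nu^k=A\x^k-\bm b$.

\subsection{Asynchrony}
\textit{Assumption A2:} $\widehat{\bm\pi}_i^k=\bm\pi_i^{k-\delta_i^k}$ for integers $0\le\delta_i^k\le\tau$.

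When indexed by the coordinator's updates, the iteration \cite[Eq.~(16)]{Su} with asynchrony parameter $k_0$ satisfies A2 with $\tau=2k_0$. Conversely, that model allows every delay pattern with $\tau=k_0$.

\subsection{Inexactness}
\textit{Assumption A3:} There are tolerances with $\sum_i\varepsilon_i\le\varepsilon$ and $\sum_i\eta_i\le\eta$ such that, in every round,
\[
\mathcal L_i(\x_i^k;\widehat{\bm\pi}_i^k)-D_i(\widehat{\bm\pi}_i^k)\le\varepsilon_i,\qquad
\frac{c_i}{2}\|\x_i^k-\x_i(\widehat{\bm\pi}_i^k)\|^2\le\eta_i .
\]

By strong convexity, the first condition implies the second with $\eta_i=\varepsilon_i$. Thus $\eta=\varepsilon$ gives the tolerances of \cite{Su}. We separate the two because $\varepsilon$ sets the floor and $\eta$ governs the approach to it. Any answer within tolerance is allowed, so two calls at the same price may return different answers.

\subsection{Pricing Rules}
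A \emph{pricing rule} is any map from past observations to the next prices. It may depend on $K$ and on the parameters $L,\tau,\varepsilon,\eta$ and $R$ below. It is a \emph{broadcast rule} if $\bm\pi_i^k=\la^k$ for all $i$. The \emph{gradient rule} is the algorithm of \cite{Su} started at zero. It broadcasts
\begin{align}\label{grad}
\la^0=0,\qquad\la^{k+1}=[\la^k+\alpha\bm\nu^k]^+ .
\end{align}
Algorithm \ref{alg} uses \eqref{grad} only as a reference price. It records by how much each agent has been undercharged and adds a fraction of this amount to the agent's next price. The corrected prices can have negative entries, which we also permit for broadcast rules.

\begin{algorithm}[t]
\caption{Dual Decomposition with Agent-Specific Prices}\label{alg}
\textbf{Input:} $\alpha=1/(8L(\tau+1))$, $\gamma=1/(2(\tau+1))$, $\la^0=0$, and $\bm e_i^0=0$. Repeat for $k=0,1,\dots$

\textbf{S1 (Pricing):} Send $\bm\pi_i^k=\la^k+\gamma\bm e_i^k$ to agent $i$. Receive $\x_i^k$ and $\widehat{\bm\pi}_i^k$.

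\textbf{S2 (Updating the reference price):} $\la^{k+1}=[\la^k+\alpha\bm\nu^k]^+$.

\textbf{S3 (Updating the accounts):} $\bm e_i^{k+1}=\bm e_i^k+\la^{k+1}-\widehat{\bm\pi}_i^k$.
\end{algorithm}

As in \cite{Su}, we study the running average $\bar\x=\frac1K\sum_k\x^k$. For $R>0$, its error is
\[
\Phi(\bar\x)=F(\bar\x)-F^*+R\,\|[A\bar\x-\bm b]^+\| .
\]
Strong convexity of the Lagrangian at $\la^*$ gives
\[
\Phi(\bar\x)\ge\tfrac12\|\bar\x-\x^*\|_c^2+(R-\|\la^*\|)\,\|[A\bar\x-\bm b]^+\| .
\]
For $R>\|\la^*\|$, therefore, $\Phi$ controls the objective, the violation, and the distance to $\x^*$. The minimax excess is
\[
\mathcal E_K^m=\inf_{\text{broadcast rules}}~\sup~\big(\Phi(\bar\x)-\varepsilon\big).
\]
The supremum is over problems with $m$ constraints satisfying A1 and \eqref{Ldef}, and over delays and answers satisfying A2 and A3. We will compare it with
\[
\Gamma_K=\eta^{1/3}\Big(\frac{L\tau R^2}{K}\Big)^{2/3},\qquad C_*=\frac3{16}\Big(\frac94\Big)^{1/3}\approx0.2457 .
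\]

\section{Main Result}
Assumptions A1--A3 hold throughout this section.

\subsection{Bound of the Averaged Cost}
Given reference prices $\la^0,\dots,\la^K\in\mathbb R_+^m$, put $\sg^k=\la^{k+1}-\la^k$ and $\bm r^k=col\{\la^{k+1}-\widehat{\bm\pi}_i^k\}$. Define
\[
S=\sum_k\|\sg^k\|^2,\quad T=\sum_k\|\sg^k\|,\quad
P=\sum_k|\bm r^k|_A^2,\quad B=\Big|\sum_k\bm r^k\Big|_A,\quad
V=\sum_k\|\x^k-\bar\x\|_c^2 .
\]
Here $B$ measures the accumulated bias in the prices that the agents use. With $\bar{\bm\nu}=A\bar\x-\bm b$, \eqref{CS} gives $\sum_k\|\bm\nu^k-\bar{\bm\nu}\|^2\le LV$.

\begin{lemma}\label{lem:master}
For every pricing rule and all such reference prices,
\[
K\big(F(\bar\x)-F^*-\varepsilon\big)\le-\sum_k\ip{\la^{k+1}}{\bm\nu^k}-\frac V2+\sqrt{PV}+\sqrt{2\eta}\,B+\frac{B^2}{2K}.
\]
\end{lemma}
\begin{proof}
Let $\check\x^k=col\{\x_i(\widehat{\bm\pi}_i^k)\}$. By A3 and strong convexity,
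\[
\mathcal L_i(\x_i^k;\widehat{\bm\pi}_i^k)\le\varepsilon_i+\mathcal L_i(\x_i^*;\widehat{\bm\pi}_i^k)-\frac{c_i}2\|\check\x_i^k-\x_i^*\|^2 .
\]
Summing over $i$ and using $\ip{\la^{k+1}}{A\x^*-\bm b}\le0$, we get
\[
F(\x^k)-F^*-\varepsilon\le-\ip{\la^{k+1}}{\bm\nu^k}+\sum_i\ip{\bm r_i^k}{A_i(\x_i^k-\x_i^*)}-\frac12\|\check\x^k-\x^*\|_c^2 .
\]
Now sum over $k$ and put $\rho=\|\bar\x-\x^*\|_c$. On the left, $\sum_kF(\x^k)\ge KF(\bar\x)+V/2$. Splitting $\x^k-\x^*$ at $\bar\x$ bounds the sum of the middle terms by $\sqrt{PV}+B\rho$. The mean of the $\check\x^k$ lies within $\sqrt{2\eta}$ of $\bar\x$, so
\[
\sum_k\|\check\x^k-\x^*\|_c^2\ge K\big([\rho-\sqrt{2\eta}]^+\big)^2 .
\]
Finally, $B\rho-\frac K2([\rho-\sqrt{2\eta}]^+)^2\le\sqrt{2\eta}B+B^2/(2K)$.
\end{proof}

\begin{lemma}\label{lem:delay}
Every sequence of stacks $\bm z^k$ satisfies
\begin{align}\label{lag}
\sum_k\big|col\{\bm z_i^{k+1}-\bm z_i^{k-\delta_i^k}\}\big|_A^2\le(\tau+1)^2\sum_k|\bm z^{k+1}-\bm z^k|_A^2 .
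\end{align}
If the reference prices are broadcast, then
\[
P\le(\tau+1)^2LS,\qquad B\le\sqrt L\Big(\frac\tau2\,T+(\tau+1)\|\la^K-\la^0\|\Big).
\]
\end{lemma}
\begin{proof}
For each agent, a difference on the left of \eqref{lag} is a sum of at most $\tau+1$ increments, and each increment occurs for at most $\tau+1$ values of $k$. Cauchy--Schwarz gives \eqref{lag}, and the bound on $P$ follows from \eqref{CS}.

The same count shows that $\sum_k\bm r_i^k=\sum_kn_i^k\sg^k$ with $1\le n_i^k\le\tau+1$. Hence
\[
\sum_k\bm r_i^k=\Big(1+\frac\tau2\Big)(\la^K-\la^0)+\sum_k\Big(n_i^k-1-\frac\tau2\Big)\sg^k .
\]
The last coefficients have modulus at most $\tau/2$. The triangle inequality and \eqref{CS} give the bound on $B$.
\end{proof}

\subsection{Upper Bounds for Broadcast Rules}
Write $\theta=\alpha L(\tau+1)$ and $\omega=(\tau+1)/K$.

\begin{theorem}\label{thm:grad}
If $0<\theta\le1/4$ and $\omega<1/4$, the gradient rule satisfies
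\begin{align}\label{gradbound}
\Phi(\bar\x)\le\varepsilon+\frac{\eta(\alpha L\tau)^2}{4(1-3\theta)}+\frac{\big(R+\theta\sqrt{8\eta/L}\big)^2}{2\alpha K(1-4\omega)} .
\end{align}
\end{theorem}
\begin{proof}
Let $y=\|\la^K\|$. Checking \eqref{grad} entry by entry gives
\[
\alpha\bm\nu^k\le\sg^k,\qquad
\alpha\ip{\la^{k+1}}{\bm\nu^k}=\ip{\la^{k+1}}{\sg^k},\qquad
\|\sg^k\|^2\le\alpha\ip{\sg^k}{\bm\nu^k}.
\]
The first relation yields $\alpha K\bar{\bm\nu}\le\la^K$. Since $2\ip{\la^{k+1}}{\sg^k}\ge\|\la^{k+1}\|^2-\|\la^k\|^2$, the second then yields
\begin{align}\label{regret}
KR\,\|[\bar{\bm\nu}]^+\|-\sum_k\ip{\la^{k+1}}{\bm\nu^k}\le\frac{Ry}\alpha-\frac{y^2}{2\alpha}.
\end{align}
By the third,
\[
S\le\alpha\sum_k\ip{\sg^k}{\bm\nu^k-\bar{\bm\nu}}+\alpha\ip{\la^K}{\bar{\bm\nu}}\le\alpha\sqrt{SLV}+\frac{y^2}K .
\]
Therefore
\begin{align}\label{Sbound}
S\le\alpha^2LV+\frac{2y^2}K,\qquad\text{that is,}\qquad(\tau+1)^2LS\le\theta^2V+\frac{2\theta\omega y^2}\alpha .
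\end{align}
Both \eqref{regret} and \eqref{Sbound} use only \eqref{grad}, whatever prices the agents receive.

Lemma \ref{lem:delay} and $T\le\sqrt{KS}$ now give
\begin{gather*}
\sqrt{PV}\le\frac P{2\theta}+\frac{\theta V}2\le\theta V+\frac{\omega y^2}\alpha,\\
B\le\frac{\alpha L\tau}2\sqrt{KV}+2(\tau+1)\sqrt L\,y,\qquad
\frac{B^2}{2K}\le\frac{\theta^2V}4+\frac{4\theta\omega y^2}\alpha .
\end{gather*}
Insert these bounds and \eqref{regret} into Lemma \ref{lem:master}. As $\theta\le1/4$,
\[
K\big(\Phi(\bar\x)-\varepsilon\big)\le\alpha L\tau\sqrt{\frac{\eta KV}2}-\frac{1-3\theta}2V+\big(R+\theta\sqrt{8\eta/L}\big)\frac y\alpha-\frac{1-4\omega}{2\alpha}y^2 .
\]
Maximizing over $V$ and $y$ proves \eqref{gradbound}.
\end{proof}

If $\tau\eta=0$, a fixed step size in \eqref{gradbound} gives excess $\mathcal O(1/K)$. Until the end of Section IV-C, assume $\tau\ge1$ and $\varepsilon,\eta>0$.

By Lemmas \ref{lem:master} and \ref{lem:delay}, each unit of price movement is charged
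\[
\mu_*=\tau\sqrt{L\eta/2},
\]
while the variation of the answers earns $V/2$. The following potential balances these two terms. Let
\[
\psi(z)=\frac3{16}+\frac z2+\frac{3z^2}8-\frac{z^4}{16}\quad(|z|\le1),\qquad\psi(z)=[z]^+\quad(|z|>1).
\]
Fix $\mu,\zeta>0$ and set
\[
\beta=\frac{L\mu^2}2,\quad h(s)=(9\beta Rs)^{1/3},\quad
\Psi(s,q)=Rh(s)\,\psi\Big(\frac q{h(s)}\Big),\quad
\Psi_k(q)=\Psi\big((1+\zeta)K-k,\,q\big).
\]
Substitution shows that
\begin{align}\label{value}
\Psi(K,0)=(\mu/\mu_*)^{2/3}\,C_*K\Gamma_K .
\end{align}
From here on, $K\to\infty$ with the other parameters fixed. The constants in $\mathcal O(\cdot)$ depend only on those parameters, and not on the problem or the run.

\begin{lemma}\label{lem:pot}
Uniformly in $k$ and $q$:
\begin{enumerate}
\item[a)] $0\le\Psi_k'\le R$ and $0\le\Psi_k''=\mathcal O(K^{-1/3})$, and $\Psi_k''$ is $\mathcal O(K^{-2/3})$-Lipschitz;
\item[b)] $\Psi_{k+1}-\Psi_k=-\beta(\Psi_k'')^2+\mathcal O(K^{-5/3})$ and $\Psi_{k+1}'-\Psi_k'=\mathcal O(1/K)$;
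\item[c)] $\Psi_0(0)=(1+\zeta)^{1/3}\Psi(K,0)$ and $0\le\Psi_K(q)-R[q]^+\le\zeta^{1/3}\Psi(K,0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\psi$ is $C^2$, with $0\le\psi'\le1$, $\psi''=\frac34[1-z^2]^+$, and $0\le\psi-[z]^+\le3/16$. With $z=q/h$ we have $\partial_q\Psi=R\psi'(z)$ and $\partial_q^2\Psi=R\psi''(z)/h$. Since $h$ has order $K^{1/3}$ on $[\zeta K,(1+\zeta)K]$, a) and c) follow.

The identities $\psi-z\psi'=(\psi'')^2/3$ and $h'=3\beta R/h^2$ give
\[
\partial_s\Psi=\beta\,(\partial_q^2\Psi)^2 .
\]
Also, $\partial_sz=-z/(3s)$, and $\psi''$ vanishes for $|z|\ge1$. Hence $\partial_q\Psi$ and $\partial_q^2\Psi$ are Lipschitz in $s$ with constants $\mathcal O(1/K)$ and $\mathcal O(K^{-4/3})$. Integrating over a unit interval of $s$ proves b).
\end{proof}

For $m=1$, let $Q^k=\sum_{l<k}\nu^l$ be the accumulated violation, with $Q^0=0$, and let $\varphi_k=\Psi_k''(Q^k)$. The \emph{cubic rule} broadcasts $\lambda^k=\Psi_k'(Q^k)$ with $\mu=\mu_*$.

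\begin{theorem}\label{thm:cubic}
For $m=1$, the cubic rule satisfies $\Phi(\bar\x)\le\varepsilon+(1+\zeta)^{1/3}C_*\Gamma_K+\mathcal O(K^{-5/6})$.
\end{theorem}
\begin{proof}
By convexity, $\Psi_{k+1}(Q^{k+1})-\Psi_{k+1}(Q^k)\le\lambda^{k+1}\nu^k$. Summing and using Lemma \ref{lem:pot}, we obtain
\[
R[Q^K]^+-\sum_k\lambda^{k+1}\nu^k\le\Psi_0(0)-\beta\sum_k\varphi_k^2+\mathcal O(1).
\]
The prices lie in $[0,R]$ and $T^2\le KS$. Lemma \ref{lem:delay} thus gives $\sqrt{2\eta}B\le\mu T+\mathcal O(1)$ and $B^2/K=\mathcal O(S+1)$. By Lemma \ref{lem:master}, $K(\Phi(\bar\x)-\varepsilon)\le\Psi_0(0)+Z$, where
\[
Z=\mu T-\beta\sum_k\varphi_k^2-\frac V2+\mathcal O\big(\sqrt{SV}+S+1\big).
\]
In view of \eqref{value}, it suffices to show $Z\le\mathcal O(K^{1/6})$. Lemma \ref{lem:pot} gives
\begin{align}\label{step}
\sigma^k=\Psi_k'(Q^{k+1})-\Psi_k'(Q^k)+\mathcal O(1/K).
\end{align}

\emph{Case 1: $|\bar\nu|>K^{-1/6}$.} In rounds with $\nu^k\bar\nu\le0$, we have $(\nu^k-\bar\nu)^2\ge|\nu^k||\bar\nu|$. The sum of $|\nu^k|$ over these rounds is therefore at most $K^{1/6}LV$. By \eqref{step}, the total price movement against the sign of $\bar\nu$ is $\mathcal O(K^{-1/6}V+1)$. The movement in the other direction exceeds it by at most $R$. Thus $T=\mathcal O(K^{-1/6}V+1)$. Since $S\le RT$,
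\[
Z\le-V/2+\mathcal O\big(K^{-1/12}V+\sqrt V+1\big)\le\mathcal O(1).
\]

\emph{Case 2: $|\bar\nu|\le K^{-1/6}$.} Let $\widetilde Q^k$ be the projection of $Q^k$ onto $[-h_0,h_0]$, where $h_0=h((1+\zeta)K)$. Put $g_k=\widetilde Q^{k+1}-\widetilde Q^k$ and $G=\sum_kg_k^2$. Since $g_k^2\le g_k\nu^k$, we have $G\le\sqrt{GLV}+|\bar\nu|h_0$, and so
\[
G\le LV+\mathcal O(K^{1/6}).
\]
The projection changes the value of neither $\Psi_k'$ nor $\Psi_k''$. Hence \eqref{step} and Lemma \ref{lem:pot}a) give
\[
T\le\sum_k\varphi_k|g_k|+\mathcal O(K^{-2/3}V+1),\qquad S=\mathcal O(K^{-2/3}V+K^{-1/2}).
\]
In particular, $\sqrt{SV}=\mathcal O(K^{-1/3}V+1)$. With $t=K^{-1/6}$, apply
\[
\mu\varphi_k|g_k|\le(1+t)\beta\varphi_k^2+\frac{g_k^2}{2L(1+t)} .
\]
As $\sum_k\varphi_k^2=\mathcal O(K^{1/3})$, we conclude that
\[
Z\le t\beta\sum_k\varphi_k^2-\frac{tV}{2(1+t)}+\mathcal O\big(K^{-1/3}V+K^{1/6}\big)\le\mathcal O(K^{1/6}).\qedhere
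\]
\end{proof}

\subsection{Lower Bound for Every Broadcast Rule}
We now show that the charge for price movement cannot be avoided. Suppose first that
\begin{align}\label{regime}
\varepsilon\ge9\eta+4R\sqrt{2L\eta}.
\end{align}
Fix $0<U<\sqrt{L\eta/2}$, put $H=2R+4U/L$, and let $0<\kappa\le1/K$. Condition \eqref{regime} implies
\begin{align}\label{room}
U^2/L+2HU<\varepsilon/2 .
\end{align}
Consider two identical agents with decisions $(u_i,w_i)$ and the problem
\begin{align}\label{hard}
\min~\sum_{i=1}^2f(u_i,w_i)\quad\text{s.t.}\quad|u_i|\le U,\quad H|u_i|\le w_i\le\varepsilon,\quad u_1+u_2\le0,
\end{align}
where $f(u,w)=u^2/L+w+\kappa w^2/2$. In the coordinates $\x_i=(\sqrt{2/L}\,u_i,\sqrt\kappa\,w_i)$, we have $c_i=1$ and $A_i=(\sqrt{L/2},\,0)$. Thus A1 and \eqref{Ldef} hold, with $L_D=L$. Moreover $\x^*=0$, $F^*=0$, and $\lambda^*=0$ is optimal.

\begin{lemma}\label{lem:answer}
Let $K$ be sufficiently large. Take any price $\pi\in\mathbb R$, its projection $p$ onto $[-H,H]$, and any target $t\in[-U,U]$. There is an answer $(u,w)$ to $\pi$ that satisfies A3 with $\varepsilon_i=\varepsilon/2$ and $\eta_i=\eta/2$, and such that for all $|u_0|\le U$,
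\begin{align}\label{answer}
f(u,w)-\frac{(u-u_0)^2}L\ge\frac\varepsilon2-pt-\frac{(t-u_0)^2}L+2R|u-t| .
\end{align}
\end{lemma}
\begin{proof}
Take $u=t$ if $|\pi|<H$, and $u=-U\operatorname{sign}\pi$ otherwise. Choose $w\in[H|u|,\varepsilon]$ with
\begin{align}\label{spend}
f(u,w)+pu=\varepsilon/2 .
\end{align}
Such a $w$ exists for small $\kappa$: by \eqref{room}, the left side is below $\varepsilon/2$ at $w=H|u|$ and above it at $w=\varepsilon$.

At the price $p$, the exact solution is $(0,0)$ with value $0$, so the value error is $\varepsilon/2$. If $|\pi|>H$, replacing $p$ by $\pi$ adds a linear function that $u$ minimizes on $[-U,U]$. The value error then remains at most $\varepsilon/2$. The first coordinate of the exact solution always lies between $0$ and $u$. Half the squared distance to that solution is thus at most $U^2/L+\kappa\varepsilon^2/2$, which is below $\eta/2$ for small $\kappa$.

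If $u=t$, then \eqref{answer} is an equality. If $p=H$, the function $v\mapsto-pv-(v-u_0)^2/L$ has slope at most $-H+4U/L=-2R$ on $[-U,U]$. As $u=-U$, this proves \eqref{answer}. The case $p=-H$ is symmetric.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\tau\ge1$ and $\varepsilon,\eta>0$. Put $\eta_0=\eta$ if \eqref{regime} holds, and $\eta_0=\min\{\eta,\ \varepsilon/20,\ \varepsilon^2/(128LR^2)\}$ otherwise.
\begin{enumerate}
\item[a)] For every $m\ge1$,
\[
C_*\Big(\frac{\eta_0}\eta\Big)^{1/3}\le\liminf_{K\to\infty}\frac{\mathcal E_K^m}{\Gamma_K}\le\limsup_{K\to\infty}\frac{\mathcal E_K^m}{\Gamma_K}\le\frac34 .
\]
\item[b)] If \eqref{regime} holds, then $\lim_{K\to\infty}\mathcal E_K^1/\Gamma_K=C_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound in a) is Theorem \ref{thm:grad} with $\alpha^3=R^2/(\eta L^2\tau^2K)$. The upper bound in b) is Theorem \ref{thm:cubic} with $\zeta\downarrow0$.

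For the lower bounds, note that $\eta_0$ satisfies \eqref{regime} and that decreasing $\eta$ only restricts the answers. Constraints $0\le1$ can also be appended freely. We may therefore assume \eqref{regime} and $m=1$. Fix $\zeta>0$ and $0<\mu<\mu_*$, and choose $d$ and $U$ with
\[
\mu/\tau<d<U<\sqrt{L\eta/2}.
\]
We use problem \eqref{hard}. The broadcast prices $\lambda^k$ are arbitrary real numbers.

\emph{Step 1: the delays.} Agent 1 uses the lowest of $\lambda^{k-\tau},\dots,\lambda^k$, and agent 2 uses the highest. Let $p_-^k$, $p_+^k$, and $p^k$ be the projections of these two prices and of $\lambda^k$ onto $[-H,H]$. The moving average $a^k=\frac1\tau\sum_{j=0}^{\tau-1}p^{k-j}$ satisfies
\begin{align}\label{window}
p_-^k\le a^k\le p_+^k,\qquad\tau|a^k-a^{k-1}|=|p^k-p^{k-\tau}|\le p_+^k-p_-^k .
\end{align}

\emph{Step 2: the answers.} Let $v^k=\Psi_k'(Q^k)$. Set $g_k=L\mu\varphi_k$ if $v^k\ge a^k$, and $g_k=-L\mu\varphi_k$ otherwise. The agents answer as in Lemma \ref{lem:answer}, with the targets
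\[
t_1^k=d+g_k/2,\qquad t_2^k=-d+g_k/2 .
\]
Since $g_k=\mathcal O(K^{-1/3})$, for large $K$ we have $|t_i^k|\le U$ and $\tau(d-|g_k|/2)\ge\mu$. Put $\ell_k=\sum_i|u_i^k-t_i^k|$, so that $|\nu^k-g_k|\le\ell_k$.

\emph{Step 3: the cost of the average.} Let $d_1=d$ and $d_2=-d$. The function $f$ is quadratic, and a variance is at most the mean square deviation from any constant. Using $K\kappa\le1$ for the $w$ coordinate, we get
\[
KF(\bar\x)\ge\sum_k\sum_i\Big(f(u_i^k,w_i^k)-\frac{(u_i^k-d_i)^2}L\Big)-\varepsilon^2 .
\]
By \eqref{window},
\[
-p_-^kt_1^k-p_+^kt_2^k\ge\Big(d-\frac{|g_k|}2\Big)(p_+^k-p_-^k)-a^kg_k\ge\mu|a^k-a^{k-1}|-a^kg_k .
\]
Applying \eqref{answer} with $u_0=d_i$ gives
\begin{gather}
K\big(\Phi(\bar\x)-\varepsilon\big)\ge R[Q^K]^++\sum_kW_k-\varepsilon^2,\label{game}\\
W_k:=\mu|a^k-a^{k-1}|-a^kg_k-\frac{g_k^2}{2L}+2R\ell_k .\notag
\end{gather}

\emph{Step 4: the potential.} Lemma \ref{lem:pot} and the convexity of $\Psi_{k+1}$ yield
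\begin{align*}
\Psi_{k+1}(Q^{k+1})&\ge\Psi_{k+1}(Q^k+g_k)-R\ell_k\ge\Psi_k(Q^k)-\beta\varphi_k^2+v^kg_k-R\ell_k-\mathcal O(1/K),\\
v^{k+1}&=v^k+\varphi_kg_k+\mathcal O(K^{-1/3}\ell_k+1/K).
\end{align*}
The sign of $g_k$ was chosen so that the term $\varphi_kg_k$ moves $v^k$ away from $a^k$. Hence the gap $\xi_k=|v^k-a^{k-1}|$ satisfies
\[
\xi_{k+1}\ge\xi_k-|a^k-a^{k-1}|+\varphi_k|g_k|-\mathcal O(K^{-1/3}\ell_k+1/K).
\]
With $\Theta_k=\Psi_k(Q^k)+\mu\xi_k$, these estimates combine to
\[
W_k+\Theta_{k+1}-\Theta_k\ge(v^k-a^k)g_k+\Big(\mu\varphi_k|g_k|-\frac{g_k^2}{2L}-\beta\varphi_k^2\Big)+\big(R-\mathcal O(K^{-1/3})\big)\ell_k-\mathcal O(1/K).
\]
On the right, the first term is nonnegative, the second is zero, and the third is nonnegative for large $K$. Since $0\le\xi_k\le R+H$, summation gives
\[
\sum_kW_k+\Psi_K(Q^K)\ge\Psi_0(0)-\mathcal O(1).
\]
By \eqref{game}, Lemma \ref{lem:pot}c), and \eqref{value},
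\[
\Phi(\bar\x)-\varepsilon\ge\big((1+\zeta)^{1/3}-\zeta^{1/3}\big)(\mu/\mu_*)^{2/3}C_*\Gamma_K-\mathcal O(1/K),
\]
uniformly over all price sequences. Let $K\to\infty$, and then let $\zeta\downarrow0$ and $\mu\uparrow\mu_*$.
\end{proof}

\begin{remark}
\textit{(Generality)} The delays and answers in round $k$ depend only on $\lambda^0,\dots,\lambda^k$, and the final inequality holds for every price sequence. It therefore covers varying step sizes, momentum, randomization, and coordinators that know \eqref{hard}. If ties in Step 1 are resolved by the latest index, neither agent ever returns to an older message. For the tolerances of \cite{Su}, where $\eta=\varepsilon$, part a) determines the order in $K$ and $\tau$, but part b) does not apply.
\end{remark}

\begin{remark}
\textit{(Scope)} The theorem concerns the average over all rounds. This is the relevant quantity when every answer is implemented, as in flow control \cite{Low}. A coordinator that may wait $\tau+1$ rounds per update and discard the intervening answers is in the case $\tau=0$.

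The theorem is also a minimax statement, and \eqref{hard} depends on $K$ through $\kappa$. This parameter serves only to meet A1. With $\kappa=0$ and distances measured in $u$, the same proof applies to one problem for all large $K$, with costs that are strongly convex in the coupled variables.
\end{remark}

\subsection{Convergence with Agent-Specific Prices}
Under a broadcast rule, the bias $B$ can grow with the total movement $T$. Algorithm \ref{alg} bounds it by a multiple of $\sqrt S$.

\begin{theorem}\label{thm:ind}
For all $\tau\ge0$, $R>0$, and $K\ge24(\tau+1)$, Algorithm \ref{alg} satisfies
\[
\Phi(\bar\x)\le\varepsilon+\frac{(\tau+1)(8LR^2+\eta/8)}K .
\]
\end{theorem}
\begin{proof}
Step S3 reads $\bm e^{k+1}-\bm e^k=\bm r^k$, so $B=|\bm e^K|_A$. Define
\[
\widehat{\bm e}^k=col\{\bm e_i^{k-\delta_i^k}\},\qquad
\bm\Delta^k=col\{\la^{k+1}-\la^{k-\delta_i^k}\},\qquad Y=\sum_k|\bm\Delta^k|_A^2 .
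\]
Step S1 gives $\gamma\widehat{\bm e}^k=\bm\Delta^k-\bm r^k$. By \eqref{lag}, $\sum_k|\bm e^{k+1}-\widehat{\bm e}^k|_A^2\le(\tau+1)^2P$. Let $\ip\cdot\cdot_A$ be the bilinear form of $|\cdot|_A$. Then
\begin{align*}
\frac{\gamma B^2}2\le\gamma\sum_k\ip{\bm e^{k+1}}{\bm r^k}_A
&=\sum_k\ip{\bm\Delta^k-\bm r^k}{\bm r^k}_A+\gamma\sum_k\ip{\bm e^{k+1}-\widehat{\bm e}^k}{\bm r^k}_A\\
&\le\sqrt{YP}-P+\gamma(\tau+1)P=\sqrt{YP}-\frac P2 .
\end{align*}
The last expression is therefore nonnegative, and it is at most $Y/2$. Hence
\[
P\le4Y,\qquad B^2\le2(\tau+1)Y .
\]
Here $\theta=1/8$ and $\omega\le1/24$, so
\[
\sqrt{PV}\le\frac Y\theta+\theta V,\qquad
\sqrt{2\eta}\,B\le\frac Y\theta+\theta\eta(\tau+1),\qquad
\frac{B^2}{2K}\le\omega Y\le\frac Y\theta .
\]
By \eqref{lag} and \eqref{Sbound}, $Y/\theta\le\theta V+2\omega y^2/\alpha$, where $y=\|\la^K\|$. The three terms thus total at most $V/2+y^2/(4\alpha)+\eta(\tau+1)/8$. Lemma \ref{lem:master} and \eqref{regret} give
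\[
K\big(\Phi(\bar\x)-\varepsilon\big)\le\frac{Ry}\alpha-\frac{y^2}{4\alpha}+\frac{\eta(\tau+1)}8\le\frac{R^2}\alpha+\frac{\eta(\tau+1)}8 .\qedhere
\]
\end{proof}

\begin{remark}
\textit{(Optimality)} Algorithm \ref{alg} needs no knowledge of $K$, $R$, $\varepsilon$, or $\eta$. For $\varepsilon,\eta>0$, no pricing rule has a lower floor or an excess of smaller order than $(\tau+1)/K$.

To see this, use \eqref{hard} with $\eta_0$ in place of $\eta$. Let agent 1 use its initial price for the first $\tau+1$ rounds, and let $p$ be the projection of that price. Set $v=R$ if $p\le R/2$, and $v=0$ otherwise. In those rounds, give agent 1 the target $t$ with $|t|=\min\{U,LR/4\}$ and the sign of $v-p$. Let all other targets be zero. Argue as in Step 3 with $u_0=0$, and use $R[Q^K]^+\ge vQ^K$. This gives
\[
K\big(\Phi(\bar\x)-\varepsilon\big)\ge(\tau+1)\Big((v-p)t-\frac{t^2}L\Big)-K\kappa\varepsilon^2\ge\frac{(\tau+1)R|t|}4-K\kappa\varepsilon^2,
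\]
and $\kappa$ can be taken arbitrarily small.
\end{remark}

\section{Illustrative Example}
A run of period two shows the mechanism in closed form. Apply the gradient rule to \eqref{hard} with $\tau=1$. Fix $0<d<U$, put $g=\alpha Ld$, and take $\alpha$ so small that $d+g/2\le U$ and $\alpha g<H$. Let the agents answer
\[
u_1^k=d+(-1)^kg/2,\qquad u_2^k=-d+(-1)^kg/2,
\]
with $w_i^k$ given by \eqref{spend}. The broadcast price alternates between $0$ and $\alpha g$.

Suppose that agent 1 receives only the even-numbered prices and that, after round $0$, agent 2 receives only the odd-numbered ones. Then agent 1 always uses the price $0$, and agent 2 uses $\alpha g$ from round $1$ on. The errors make the price oscillate, and the delays turn this oscillation into a permanent price difference between the agents. Averaging \eqref{spend} gives, as $K\to\infty$,
\[
F(\bar\x)-F^*\to\varepsilon+\alpha gd-\frac{g^2}{2L}=\varepsilon+\frac{\alpha^2Ld^2}2 .
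\]
For small $\alpha$, $d^2$ can be taken close to $L\eta/2$. The excess is then close to $\eta(\alpha L)^2/4$, which matches the second term of \eqref{gradbound} to leading order. Reducing $\alpha$ shrinks this term but enlarges the term $R^2/(2\alpha K)$, and their balance produces the exponent $2/3$. In Algorithm \ref{alg}, a persistent price difference accumulates in the accounts $\bm e_i^k$ and is corrected.

\section{Conclusion}
Asynchrony and inexactness interact under every rule that broadcasts a common price. The best worst-case rate at which the running average approaches its floor falls from $1/K$ to $K^{-2/3}$. One additional vector per agent, used to correct that agent's price, restores the rate $1/K$.

Two quantitative questions remain open. One is the exact constant for several constraints. The other is the sharp dependence on $\varepsilon/(LR^2)$ when \eqref{regime} fails, where our two bounds differ by a factor of order $(\eta/\eta_0)^{1/3}$.

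\end{document}
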